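\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Big\langle #1\Big\rangle}

\title{A Short Proof of the Unbiased Risk Formula\\
in the Singular Multivariate Normal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ch\'etelat and Wells gave an unbiased estimator of the invariant squared risk
for orthogonally invariant estimators of a rank-deficient normal covariance
matrix. We derive it directly from the Wishart density. Once the eigenvectors
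are averaged out, the risk estimator and the loss differ by the divergence of
an explicit vector field in the eigenvalues. A Cauchy--Schwarz estimate and a
truncation then dispose of the boundary. The proof uses neither the Stein--Haff
identity nor derivatives of the spectral decomposition, and it needs only three
of the four original integrability conditions. The companion formulas for
precision matrices and discriminant coefficients follow, in corrected form,
from the same two lemmas.
\end{abstract}

\section{Introduction}

When the coordinates of a normal vector obey exact linear relations, its
covariance matrix is singular. \citet{TK15} observed that decision theory
remains tractable in this model, because a sample whose size exceeds the rank
reveals the range of the covariance matrix. \citet{CW15} used this to study
the estimation of the covariance matrix, of its pseudoinverse and of the
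discriminant coefficients. Their Theorem~1 is an unbiased estimator of the
risk, under invariant squared loss, of a general orthogonally invariant
covariance estimator. The purpose of this article is to prove that theorem
simply and completely.

In the full rank case, this loss was studied by \citet{Haff80}, and the risk
formula goes back to \citet[Theorem~4.1]{Sheena95}. A high-dimensional version
is due to \citet{Konno09}. \citet{CW15} reduce their theorem to the full rank
case and then quote lemmas of \citet{CW14}, which were designed to replace
Sheena's regularity conditions by weaker ones that are easier to check. Those
lemmas follow \citet{KS08} and \citet{Konno09}. The method starts from a matrix
integration by parts formula of the type found by \citet{Stein86} and
\citet{Haff79}, in this instance Lemma~3 of \citet{CW12}, and evaluates the
resulting matrix derivatives by differentiating eigenvalues and eigenvectors.
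A squared loss requires two such rounds. Later work, for example
\citet{HFM20}, also specializes a general matrix identity, and the Wishart
Stein operator of \citet{BGORS26} is likewise written in matrix coordinates.

We treat the eigenvalues and eigenvectors as the variables of integration, so
that neither has to be differentiated with respect to the data. Rotating two
eigenvectors in their plane makes the off-diagonal part of the loss linear in
the precision matrix (Lemma~\ref{lem:rot}). The product rule then shows that
the risk estimator minus the loss, averaged over the eigenvectors, is a
divergence. One estimate (Lemma~\ref{lem:flux}) controls the flux at colliding,
vanishing and large eigenvalues alike. It uses the moment conditions of the
theorem, so no boundary limits have to be assumed.

The ingredients have precedents. The reduction to full rank is that of
\citet{TK15}. Integration by parts in the eigenvalue density is the approach
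we associate with \citet{ST92} and \citet{Sheena95}, and the latter is the
closest earlier work. We did not have its text at hand, and we claim no
priority for the formal calculation. Lemma~\ref{lem:rot} is an instance of
integration by parts for Haar measure, akin to the differential equations of
\citet{James55} for averages over the orthogonal group. The choice of good
slices in Lemma~\ref{lem:flux} is the classical length--area argument. What we
offer is a short proof, assembled from these, of the theorem under its own
moment conditions.

The results are stated in Section~\ref{sec:results}.
Section~\ref{sec:discussion} examines their hypotheses, and
Section~\ref{sec:proofs} contains the proofs. Subsections~\ref{subsec:prelim}
and~\ref{subsec:proofcov} make up the entire proof of the main theorem.

\section{Estimation Results}\label{sec:results}

\subsection{Model}

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, where $\Sigma$
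has rank $r$ with $1\le r\le n-1$. We write $\Sigma^+$ for the Moore--Penrose
inverse, $\bar X$ for the sample mean, and
$S=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^t$. Almost surely $S=O_1LO_1^t$, where
$O_1$ is $p\times r$ with orthonormal columns, $L=\diag(l_1,\dots,l_r)$, and
$l=(l_1,\dots,l_r)$ lies in
\[
W=\{l\in\R^r:\ l_1>\dots>l_r>0\}.
\]
All estimators below are built from $O_1\Psi O_1^t$, where
$\Psi=\diag(\psi_1(l),\dots,\psi_r(l))$. Put $\partial_k=\partial/\partial l_k$,
and for a differentiable map $\phi:W\to\R^r$ define
\[
D_k\phi=\frac{n-r-2}{n}\frac{\phi_k}{l_k}+\frac2n\partial_k\phi_k
+\frac1n\sum_{b\ne k}\frac{\phi_k-\phi_b}{l_k-l_b},
\qquad D\phi=\sum_{k=1}^rD_k\phi .
\]
Double sums over $k\neq b$ run over ordered pairs.

\subsection{Covariance matrix estimation}\label{subsec:cov}

\citet{CW15} take $\Psi$ to be a twice-differentiable function of $L$. Such a
function is continuous on $\{l_1\ge\dots\ge l_r>0\}$, hence bounded on its
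compact subsets. We retain only the following weaker requirement, which also
allows $\psi$ to be nonsmooth at ties:
\begin{equation}\label{eq:smooth}
\begin{gathered}
\psi\text{ is twice differentiable on }W,\text{ and}\\
\psi\text{ is bounded on }\{l\in W:\ l_1+1/l_r\le R\}\text{ for each }R.
\end{gathered}
\end{equation}
With no control at all near ties the formula would be false, as shown in
Section~\ref{sec:discussion}.

\begin{thm}[Covariance risk formula]\label{thm:cov}
Let $1\le r\le n-1$, let $\psi$ satisfy \eqref{eq:smooth}, and set
\[
\psi_k^*=\bigg[\frac{n-r-2}{n}\frac{\psi_k}{l_k}+\frac4n\partial_k\psi_k
+\frac2n\sum_{b\ne k}\frac{\psi_k-\psi_b}{l_k-l_b}-2\bigg]\psi_k .
\]
Suppose that
\begin{equation}\label{eq:moments}
\E|D\psi^*|<\infty,\qquad
\E\sum_k(\psi_k^*/l_k)^2<\infty,\qquad
\E\sum_k(\psi_k/l_k)^2<\infty .
\end{equation}
Then $\hat\Sigma=O_1\Psi O_1^t$ has finite risk, equal to $\E[p+D\psi^*]$.
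That is,
\[
\E\tr\big[(\hat\Sigma\Sigma^+-I_p)^2\big]
=\E\bigg[p+\frac{n-r-2}{n}\sum_k\frac{\psi_k^*}{l_k}
+\frac2n\sum_k\partial_k\psi_k^*
+\frac1n\sum_{k\ne b}\frac{\psi_k^*-\psi_b^*}{l_k-l_b}\bigg].
\]
\end{thm}

This is Theorem~1 of \citet{CW15} without their further hypothesis
$\E|p+D\psi|<\infty$.

\subsection{Precision matrix estimation}\label{subsec:pres}

The two companion formulas are by-products of the proof. For them, $\psi$ need
only be differentiable on $W$, and we assume that
\begin{equation}\label{eq:either}
r\le n-4\qquad\text{or}\qquad\E\sum_k(\psi_k/l_k)^2<\infty .
\end{equation}

\begin{thm}[Precision risk formula]\label{thm:pres}
If \eqref{eq:either} holds and $\E|D\psi|<\infty$, then
\[
\E\|O_1\Psi O_1^t-\Sigma^+\|_F^2
=\E\Big[\sum_k\psi_k^2-2D\psi\Big]+\|\Sigma^+\|_F^2 .
\]
\end{thm}

Theorem~2 of \citet{CW15} is stated without \eqref{eq:either}. That condition
holds in all their applications of it, and Section~\ref{sec:discussion} shows
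that it cannot simply be omitted.

\subsection{Discriminant coefficients estimation}\label{subsec:disc}

\begin{thm}[Discriminant risk formula]\label{thm:disc}
Let $\eta=\Sigma^+\mu$ and $\Delta=\diag(D_1\psi,\dots,D_r\psi)$. If
\eqref{eq:either} holds, $\E|\tr\Psi|<\infty$ and $\E\sum_k|D_k\psi|<\infty$,
then
\[
\E\|O_1\Psi O_1^t\bar X-\eta\|_2^2
=\E\Big[\frac2n\tr\Psi+\bar X^tO_1(\Psi^2-2\Delta)O_1^t\bar X\Big]
+\|\eta\|_2^2 .
\]
\end{thm}

Apart from \eqref{eq:either}, this differs from Theorem~3 of \citet{CW15} only
in the additive constant, which cancels in any comparison of estimators. Taking
$\psi=0$ shows that $\|\eta\|_2^2$ is its correct value.

\section{Discussion}\label{sec:discussion}

Since ties have probability zero, one might read ``twice differentiable'' as a
requirement on the open set $W$ alone. Under that reading the covariance
formula fails. Take $r=2$, $n=4$, $\kappa>0$ and
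\[
\psi_1=\kappa\,l_2(l_1-l_2)^{-1/2},\qquad\psi_2=0 .
\]
Then $\psi^*=-2\psi$ and $D\psi=\frac\kappa4\,l_2(l_1-l_2)^{-3/2}$. By
\eqref{eq:density} below, the density of $l$ is at most
$C(l_1-l_2)e^{-cl_1}$ for some $c,C>0$. So \eqref{eq:moments} holds, and so
does $\E|p+D\psi|<\infty$. Yet $\E[p+D\psi^*]=p-2\E[D\psi]$ is negative for
large $\kappa$, whereas the loss is nonnegative. Some control near ties is
therefore part of the theorem. Our proof works unchanged if boundedness on the
sets in \eqref{eq:smooth} is relaxed to a finite fourth moment on each of them.

To see the role of \eqref{eq:either}, take $n=r+2$ and $\Psi=I_r$. Every
$D_k\psi$ vanishes, so the other hypotheses of Theorem~\ref{thm:pres} hold, and
its formula would give $r+\|\Sigma^+\|_F^2$. The estimator equals
$\Sigma\Sigma^+$, however, and its risk is $r-2\tr\Sigma^++\|\Sigma^+\|_F^2$.
The formula of Theorem~\ref{thm:disc} fails for the same choice.

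Finally, the conditional moments of $O_1^t\Sigma^+O_1$ on which our proof rests
also determine the oracle Bayes rule of \citet[Proposition~16]{YXWB26} for this
loss. When the sample size is at least the dimension, Lemma~\ref{lem:rot}
expresses the off-diagonal coefficients of their linear system in terms of its
right-hand side.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}\label{subsec:prelim}

Write $\Sigma=H\Omega H^t$, where $H$ is $p\times r$ with orthonormal columns
and $\Omega$ is positive definite. Then $\Sigma^+=H\Omega^{-1}H^t$. Each
$X_i-\mu$ lies in the range of $H$ almost surely, so $S=HTH^t$ with
$T\sim W_r(n-1,\Omega/n)$. Thus $T=ULU^t$ and $O_1=HU$ with $U$ orthogonal. Put
\[
A=(a_{kb})=O_1^t\Sigma^+O_1=U^t\Omega^{-1}U .
\]
The entries of $A$ are bounded, and its diagonal entries are bounded below by a
positive constant. Below, $c$ and $C$ denote positive constants depending only
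on $n$, $r$ and $\Omega$.

The density of $T$ is proportional to
$(\det T)^{(n-r-2)/2}\exp(-\frac n2\tr\Omega^{-1}T)$. In spectral coordinates,
$dT$ is a constant multiple of $\prod_{k<b}(l_k-l_b)\,dl\,dU$, where $dU$ is
Haar measure on the orthogonal group
\citep[Theorems~3.2.1 and~3.2.17]{Muirhead82}. We give the columns of $U$
independent random signs, which changes no estimator. Then $(l,U)$ has density
\begin{equation}\label{eq:density}
q(l,U)=C\prod_kl_k^{(n-r-2)/2}\prod_{k<b}(l_k-l_b)\,
\exp\Big(-\frac n2\sum_kl_ka_{kk}\Big).
\end{equation}
Write $\av{g}=\int g\,q\,dU$, a function of $l$. Then $\E g=\int_W\av{g}\,dl$,
and $f=\av{1}$ is the density of $l$, smooth and positive on $W$. Since $A$
depends on $U$ only,
\begin{equation}\label{eq:score}
\frac2n\partial_kq=(s_k-a_{kk})\,q,\qquad
s_k=\frac{n-r-2}{n\,l_k}+\frac2n\sum_{b\ne k}\frac1{l_k-l_b}.
\end{equation}
The orthogonal group is compact, so we may differentiate under $\int dU$.
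Pairing the terms $(k,b)$ and $(b,k)$ shows that
$D\phi=\sum_k(s_k\phi_k+\frac2n\partial_k\phi_k)$. Hence, for every
differentiable $\phi$,
\begin{equation}\label{eq:first}
\frac2n\dv(f\phi)=\Av{D\phi-\sum_k\phi_ka_{kk}} .
\end{equation}

\begin{lem}\label{lem:rot}
Let $B$ be a fixed symmetric matrix and $(m_{kb})=U^tBU$. For $k\ne b$,
\[
\av{a_{kb}m_{kb}}=\frac{\av{m_{bb}-m_{kk}}}{n(l_k-l_b)} .
\]
\end{lem}

\begin{proof}
Rotate the columns $u_k,u_b$ of $U$ in their plane, so that $\dot u_k=u_b$ and
$\dot u_b=-u_k$. Then $\dot m_{kb}=m_{bb}-m_{kk}$ and
$\dot a_{kk}=2a_{kb}=-\dot a_{bb}$, whence $\dot q=-n(l_k-l_b)a_{kb}\,q$. By
invariance of Haar measure, the derivative of $m_{kb}\,q$ integrates to zero.
\end{proof}

We use the divergence theorem on a box for a differentiable vector field with
integrable divergence.\footnote{Continuity of the derivative is not needed;
see \citet{Pfeffer86}. Goursat's bisection gives a quick proof. Let $V$ be
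differentiable near the closed box $K$, and let $g>\dv V$ be lower
semicontinuous and integrable on $K$. If the flux of $V$ out of $K$ exceeded
$\int_Kg$, repeated bisection would give similar boxes with the same property
shrinking to a point $x$. Dividing by their volumes would give
$\dv V(x)\ge g(x)$, a contradiction. By the Vitali--Carath\'eodory theorem,
$\int_Kg$ can be taken arbitrarily close to $\int_K\dv V$. So the flux is at
most $\int_K\dv V$, and the same applies to $-V$.}

\begin{lem}\label{lem:flux}
Let $\phi:W\to\R^r$ be differentiable, with $\dv(f\phi)$ integrable on $W$.
Suppose that \textup{(i)} $\E\sum_k(\phi_k/l_k)^2<\infty$, or that
\textup{(ii)} $r\le n-4$ and $\E\sum_k\phi_k^2<\infty$. Then
$\int_W\dv(f\phi)\,dl=0$.
\end{lem}

Only case (i) is needed for Theorem~\ref{thm:cov}.

\begin{proof}
Put $y_k=l_k-l_{k+1}$ and $v_k=\phi_k-\phi_{k+1}$, with
$l_{r+1}=\phi_{r+1}=0$. This linear change of coordinates has determinant one,
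maps $W$ onto $(0,\infty)^r$, and turns $\dv(f\phi)$ into
$\sum_k\partial(fv_k)/\partial y_k$. Let $\omega_k=l_k$ in case (i) and
$\omega_k=1$ in case (ii). Since $l_{k+1}<l_k$, we have
$\E(v_k/\omega_k)^2<\infty$.

From \eqref{eq:density},
\[
\omega_k^2f\le C\,y_k\,e^{-c(y_1+\dots+y_r)}\prod_{i\ne k}y_i^{-1/2}.
\]
Indeed, in $\omega_k^2q$ each $l_i$ with $i\neq k$ has exponent at least
$-\frac12$, and $l_i^{-1/2}\le y_i^{-1/2}$, while $l_k$ has exponent at
least~$1$. The factor $y_k$ is $l_k-l_{k+1}$ if $k<r$, and $l_r$ if $k=r$. What
remains is at most a nonnegative power of $l_1=y_1+\dots+y_r$, which the
exponential absorbs.

It follows that $\int_{y_k=t}\omega_k^2f\le Ct$, the integral being over the
other $r-1$ coordinates. By Cauchy--Schwarz on each slice,
$J_k(t)=\int_{y_k=t}f|v_k|$ satisfies
\[
\int_0^\infty J_k(t)^2\,\frac{dt}t\le C\,\E(v_k/\omega_k)^2<\infty .
\]
As $dt/t$ has infinite mass near both $0$ and $\infty$, there are sequences
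$\alpha_{kj}\to0$ and $\beta_{kj}\to\infty$ along which $J_k\to0$. The flux of
$fv$ out of the box $\prod_k[\alpha_{kj},\beta_{kj}]$ is at most
$\sum_k[J_k(\alpha_{kj})+J_k(\beta_{kj})]$ in absolute value, so it tends to
zero. The divergence theorem and dominated convergence finish the proof.
\end{proof}

\subsection{Proofs of Subsection \ref{subsec:cov}}\label{subsec:proofcov}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Let
\[
Q=\tr(\Psi A\Psi A)=\sum_{k,b}\psi_k\psi_ba_{kb}^2,\qquad
P=\sum_k(\psi_k^*+2\psi_k)a_{kk},
\]
so that
\begin{equation}\label{eq:loss}
\tr\big[(\hat\Sigma\Sigma^+-I_p)^2\big]=p+\sum_k\psi_k^*a_{kk}+Q-P .
\end{equation}
By \eqref{eq:moments}, Cauchy--Schwarz and $\E l_k^2<\infty$, the functions
$\psi_k$ and $\psi_k^*$ are integrable, and hence so is $P$.
Identity~\eqref{eq:first} and Lemma~\ref{lem:flux}, applied to $\phi=\psi^*$,
give $\E\sum_k\psi_k^*a_{kk}=\E D\psi^*$. It remains to show that $\E Q=\E P$.

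Equation \eqref{eq:score} and Lemma~\ref{lem:rot} with $B=\Omega^{-1}$ give,
respectively,
\begin{align*}
\sum_k\psi_k^2\av{a_{kk}^2}
&=\sum_k\Big(s_k\psi_k^2+\frac4n\psi_k\partial_k\psi_k\Big)\av{a_{kk}}
-\frac2n\sum_k\partial_k\av{\psi_k^2a_{kk}},\\
\sum_{k\ne b}\psi_k\psi_b\av{a_{kb}^2}
&=-\frac2n\sum_k\sum_{b\ne k}\frac{\psi_k\psi_b}{l_k-l_b}\av{a_{kk}} .
\end{align*}
When these are added, the coefficient of $\av{a_{kk}}$ is exactly
$\psi_k^*+2\psi_k$. Therefore
\begin{equation}\label{eq:second}
\frac2n\sum_k\partial_k\av{\psi_k^2a_{kk}}=\av{P-Q}.
\end{equation}

To integrate this, let $\chi=\max\{0,\,1-\varepsilon(l_1+1/l_r)\}$. The
function $\chi^2$ is continuously differentiable and increases to $1$ as
$\varepsilon\downarrow0$. By \eqref{eq:smooth}, the field
$\phi_k=\chi^2\psi_k^2\av{a_{kk}}/f$ is bounded, and by \eqref{eq:second},
\[
\frac2n\dv(f\phi)=\Av{\chi^2(P-Q)
+\frac{4\varepsilon}n\chi\big[(\psi_r/l_r)^2a_{rr}-\psi_1^2a_{11}\big]}.
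\]
Inside the brackets, $\chi^2P$ is integrable and the other terms are bounded.
So Lemma~\ref{lem:flux} applies, and
\begin{equation}\label{eq:cut}
\E[\chi^2Q]+\frac{4\varepsilon}n\E[\chi\psi_1^2a_{11}]
=\E[\chi^2P]+\frac{4\varepsilon}n\E[\chi(\psi_r/l_r)^2a_{rr}].
\end{equation}
By \eqref{eq:moments}, the right side tends to $\E P$ as
$\varepsilon\downarrow0$. Both terms on the left are nonnegative, and
\[
Q=\|\Omega^{-1/2}U\Psi U^t\Omega^{-1/2}\|_F^2\ge c\sum_k\psi_k^2 .
\]
Monotone convergence thus gives $\E Q<\infty$, and then $\E\psi_1^2<\infty$.
Hence the left side of \eqref{eq:cut} tends to $\E Q$. So $\E Q=\E P$, and
taking expectations in \eqref{eq:loss} proves the theorem.
\end{proof}

\subsection{Proofs of Subsection \ref{subsec:pres}}

\begin{proof}[Proof of Theorem \ref{thm:pres}]
The loss equals $\sum_k\psi_k^2-2\sum_k\psi_ka_{kk}+\|\Sigma^+\|_F^2$. If
$\E\sum_k\psi_k^2=\infty$, both sides of the claimed formula are $+\infty$.
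Otherwise the right side of \eqref{eq:first} is integrable for $\phi=\psi$. By
\eqref{eq:either}, Lemma~\ref{lem:flux} applies and gives
$\E\sum_k\psi_ka_{kk}=\E D\psi$.
\end{proof}

\subsection{Proofs of Subsection \ref{subsec:disc}}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
The vector $H^t\bar X$ is independent of $(l,U)$, with mean $\xi=H^t\mu$ and
second moment matrix $B=\xi\xi^t+\Omega/n$. Let $(m_{kb})=U^tBU$. The loss is
$\|U\Psi U^tH^t\bar X-\Omega^{-1}\xi\|_2^2$. Substituting
$\xi\xi^t=B-\Omega/n$ in the cross term, we find that its conditional mean
given $(l,U)$ is
\[
\sum_k\psi_k^2m_{kk}-2\sum_{k,b}\psi_ka_{kb}m_{kb}+\frac2n\tr\Psi+\|\eta\|_2^2 .
\]
The conditional mean of $\bar X^tO_1(\Psi^2-2\Delta)O_1^t\bar X$ is
$\sum_k(\psi_k^2-2D_k\psi)m_{kk}$. The $m_{kb}$ are bounded, and the $m_{kk}$
are bounded away from zero. So if $\E\sum_k\psi_k^2=\infty$, both sides of the
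claimed formula are $+\infty$. Otherwise, Lemma~\ref{lem:rot} gives
\[
\sum_{k\ne b}\psi_k\av{a_{kb}m_{kb}}
=-\frac1n\sum_k\sum_{b\ne k}\frac{\psi_k+\psi_b}{l_k-l_b}\av{m_{kk}},
\]
and combining this with \eqref{eq:score} yields
\[
\frac2n\sum_k\partial_k\av{\psi_km_{kk}}
=\Av{\sum_km_{kk}D_k\psi-\sum_{k,b}\psi_ka_{kb}m_{kb}} .
\]
The right side is integrable. By \eqref{eq:either}, Lemma~\ref{lem:flux}
applies to $\phi_k=\psi_k\av{m_{kk}}/f$. The two sums on the right therefore
have the same expectation, which proves the formula.
\end{proof}

\end{document}
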